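# OSCILLATING TEMPERATURE AND THE LIMIT LAW OF ANNEALING IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Hwang and Sheu proved that the diffusion $dZ=-\nabla U(Z)\,dt+\sigma(t)\,dW$, with $\sigma^2(t)=c/\log t$ and $c$ large, converges in law to the zero-temperature limit $\pi$ of the Gibbs densities. We ask how accurately this schedule must be followed.

Let $U$ be a smooth Morse function with generic saddles that satisfies their growth condition, and let $c$ exceed the critical constant. An error $o(1)$ in the inverse temperature $2/\sigma^2$ leaves the limit unchanged. An almost periodic error $\delta(t)$ replaces $\pi$ by an explicit law $\pi^\delta$. Under one more generic condition, every law of full support on the set of global minima is some $\pi^\delta$, and every law on that set is the limit under a deterministic schedule with $\sigma^2(t)\log t\to c$.

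For two wells of equal depth we determine exactly when such an error can favor a given well. For one-dimensional double wells and $c\le\sigma^2(t)\log t\le\kappa c$, we find the worst-case height up to which a nonglobal minimum can capture the process.

**Key words.** diffusion, simulated annealing, nonmonotone schedule, metastability, Feynman–Kac formula

**AMS subject classifications.** 60H10, 60J60, 90C26

## 1. Introduction

Given $U:\mathbb R^n\to[0,\infty)$, consider

$$dZ(t)=-\nabla U(Z(t))\,dt+\sigma(t)\,dW(t).\tag{1.1}$$

Chiang, Hwang and Sheu [4] proved that if $\sigma^2(t)=c/\log t$ for large $t$ and $c>c_0(U)$, then $Z(t)$ converges in law to the weak limit $\pi$ of the Gibbs densities. We show that their schedule cannot be relaxed to $\sigma^2(t)=c/\log t+O(1/\log^2t)$, however large $c$ is. Write

$$\frac2{\sigma^2(t)}=\frac2c\log t+\delta(t)+o(1).\tag{1.2}$$

For the Morse potentials of §2, every almost periodic $\delta$, and every $c$ above the critical constant $c_1\le c_0$, we compute the limit law. It is $\pi$ when $\delta=0$, with no bound on the derivative of the $o(1)$ term. But generically a finite sum of cosines $\delta$ gives the global minima any prescribed positive weights. Thus $o(1)$ cannot be replaced by $O(1)$.

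The mechanism is the following. As in [4], we freeze a reference temperature on a long time window. The Girsanov comparison used there requires the temperature to be nearly constant on the window. We study instead the ratio $h$ of the density of $Z(t)$ to the frozen Gibbs density. To leading order,

$$\partial_th=-\nabla U\cdot\nabla h-\delta(t)|\nabla U|^2h .$$

So $h$ is nearly constant at the bottom of each well. Just below a saddle it equals that constant times $\exp(-\int\delta|\nabla U|^2)$, the integral being taken along the path of descent. The flux through the saddle is proportional to the difference between the values of $h$ on its two sides. Two wells of equal depth are usually descended at different speeds. They therefore filter $\delta$ differently, and the flux balances at weights other than the Gibbs weights.

Later work lowered the constant of [4] to $c_1$ [8], [9], [11], [13] and weakened the growth conditions [5]. Wang and Zhu [17] recently computed occupation probabilities of singular sets of minimizers, allowing iterated logarithms in the schedule. All the results on the limit law of (1.1) that we know concern slowly varying schedules. For cyclical tempering, Wang, Liu, Smith and Atchadé [16] observed wrong mode weights in simulations.

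The closest ideas come from physics. Oscillating temperature can drive a current [12], and escape at a time-dependent temperature has been studied by path integrals [7]. Our factor (2.1) is the analogue for temperature of the *logarithmic susceptibility* of Smelyanskiy, Dykman and their coauthors [14], [15]. They derived such corrections formally for periodic forces, including the Bessel factor that appears in §7, and proposed using them to control escape. Berglund [1] proved sharp transition asymptotics for periodically forced one-dimensional double wells at exponentially small frequencies. Here the frequencies are of order one, the relative amplitude is small, and the dimension and the number of wells are arbitrary. Our contributions are the proof of the limit law and the determination of the laws that can be reached.

Our potentials satisfy the hypotheses of [4], so the negative results apply to the theorem proved there. We make no claim about degenerate critical points.

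## 2. Statement of results

A *schedule* is a deterministic, piecewise $C^\infty$ function $\sigma$, locally bounded away from zero, with $\sigma^2\le\frac12$. We assume the following.

**(H1)** $U\in C^\infty$ and $\min U=0$. Both $U$ and $|\nabla U|$ tend to infinity with $|x|$, and $|\nabla U|^2-\Delta U$ is bounded below.

**(H2)** All critical points are nondegenerate. Each critical point $z$ of index one is the only critical point on its level. The two solutions $\gamma_z^\pm$ of $\dot\gamma=-\nabla U(\gamma)$ that leave $z$ converge to local minima $m_z^\pm$.

Minima may share a level. On the set $\mathcal G$ of global minima, $\pi(m)\propto(\det\nabla^2U(m))^{-1/2}$.

Call $z$ a *pass* if its *branches* $\gamma_z^\pm$ lie in different components $\Omega_z^\pm$ of $\{U<U(z)\}$. As $H$ increases, components of $\{U<H\}$ are born at local minima and merge in pairs at passes. This standard fact of Morse theory gives:

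**(T)** The local minima, with one edge $\{m_z^+,m_z^-\}$ for each pass, form a tree. The minima in a component of $\{U<H\}$ are connected by the edges of the passes in that component.

Put

$$e_z=U(z)-\max_\pm\ \min_{\Omega_z^\pm}U>0,\qquad c_1=2\max_ze_z,$$

with $c_1=0$ if there is no pass. This is the critical constant of [8] in the present normalization.

The *profile* of a branch $\gamma$ from $z$ to $m$ is

$$k_\gamma(s)=|\nabla U(\gamma(s))|^2,\qquad \int_{\mathbb R}k_\gamma=U(z)-U(m).$$

It is defined up to translation, and it decays exponentially together with all its derivatives. For a continuous (Bohr) almost periodic $\delta$, let

$$R_\delta(\gamma)=\lim_{l\to\infty}\frac1l\int_t^{t+l}\exp\{-(k_\gamma*\delta)(u)\}\,du.\tag{2.1}$$

The limit is uniform in $t$ and independent of it. By (T) there is a unique positive function $w$ on the local minima such that

$$w(m_z^+)R_\delta(\gamma_z^+)=w(m_z^-)R_\delta(\gamma_z^-)\ \text{ for every pass }z,\qquad\sum_{m\in\mathcal G}w(m)\pi(m)=1.\tag{2.2}$$

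Set $\pi^\delta=w\pi$. In particular $\pi^0=\pi$.

**THEOREM 1.** *Assume (H1), (H2) and $c>c_1$. If the schedule satisfies (1.2) with $\delta$ almost periodic, then $Z(t)$ converges in law to $\pi^\delta$, uniformly for starting points in compact sets.*

The next condition involves the Fourier transforms of the profiles. Here $\gamma$ and $\gamma'$ range over the branches of all passes.

**(H3)** For each $\gamma$ there is $\omega_\gamma$ with $|\hat k_\gamma(\omega_\gamma)|>\sum_{\gamma'\ne\gamma}|\hat k_{\gamma'}(\omega_\gamma)|$.

**THEOREM 2.** *Assume (H1), (H2) and $c>c_1$.*

(i) *Under (H3), every probability on $\mathcal G$ with positive masses equals $\pi^\delta$ for a finite sum of cosines $\delta$, independent of $c$.*

(ii) *Under (H3), for every probability $\nu$ on $\mathcal G$ there is a schedule with $\sigma^2(t)\log t\to c$ under which $Z(t)$ converges in law to $\nu$ from every starting point.*

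(iii) *For any $r$, (H3) can be achieved by an arbitrarily $C^r$-small, smooth, compactly supported perturbation of $U$ that preserves (H1), (H2), $\mathcal G$, $\pi$ and $c_1$. It persists under $C^2$-small smooth perturbations supported in a fixed compact set.*

For two wells we can dispense with (H3).

**THEOREM 3.** *Assume (H1), (H2), and that $U$ has exactly two local minima $m^\pm$, both global. Let $k_\pm$ be the profiles of the pass.*

(i) *If $k_-=k_+*\varrho$ for a probability $\varrho$ on $\mathbb R$, then $\pi^\delta(m^+)\le\pi(m^+)$ for every almost periodic $\delta$.*

(ii) *Otherwise $\pi^\delta(m^+)$ takes every value in $[\pi(m^+),1)$ as $\delta$ ranges over smooth periodic functions.*

*Hence $\pi^\delta=\pi$ for all $\delta$ if and only if $k_+$ and $k_-$ are translates.*

When the temperature oscillates by a fixed factor, optimization itself can fail.

**THEOREM 4.** *Let $n=1$, $\kappa>1$ and $0<\ell<1$. Consider potentials satisfying (H1), (H2) whose only critical points are a global minimum $m_0$, a local maximum of height $1$, and a local minimum $m_1$ of height $\ell$. For these, $c_1=2(1-\ell)$.*

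(i) *If $\ell>1-1/\kappa$, then $Z(t)\to m_0$ in probability for every such $U$, every $c>c_1$, and every schedule with $c\le\sigma^2(t)\log t\le\kappa c$ for large $t$.*

(ii) *If $\ell<1-1/\kappa$, there are such a $U$ and a periodic step function $a$ with values $1$ and $\kappa$ for which the following holds. Whenever $c>c_1$ and $\sigma^2(t)=c\,a(t)/\log t$ for large $t$, we have $Z(t)\to m_1$ in probability from every starting point.*

*Remark.* In (ii) the temperature tends to zero and is eventually never below $c/(2\log t)$, where $c$ may be as large as we like. The case $\ell=1-1/\kappa$ is not treated.

## 3. Proof of Theorem 1

We state three lemmas and deduce the theorem from them. Write $T=\sigma^2/2$, $\mathcal L_t=T(t)\Delta-\nabla U\cdot\nabla$ and $b(t)=(2/c)\log t$.

**LEMMA 1.** *Suppose $\sigma^2(t)\log t$ is bounded above. For $\eta>0$ and a compact set of starting points, there are $t_0$ and a level $H_1$ above all critical values such that, with probability at least $1-\eta$, $Z(t)\in D:=\{U<H_1\}$ for all $t\ge t_0$.*

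Let $p(t,\cdot)$ be the density of $Z(t)$ on the event that $Z$ stays in $D$ during $[t_0,t]$. For $t>t_0$ it is continuous on $\bar D$ and vanishes on $\partial D$. It solves the forward equation classically between the break points of $\sigma$. On bounded subintervals of $[t_0+1,\infty)$ it is bounded independently of the starting point.

Let $\mu_t$ be the probability density on $D$ proportional to $e^{-b(t)U}$, and set

$$M(t)=\sup_D\,p(t,\cdot)/\mu_t,\qquad M^*(t)=\sup_{t_0+1\le s\le t}M(s).$$

For a large time $t_*$, put

$$b=b(t_*),\quad \mu=\mu_{t_*},\quad L=t_*^{(1+c_1/c)/2},\quad I=[t_*-L/2,t_*],\quad\rho=b^{-2/5}.$$

On $[t_*-L,t_*]$ we have $b(t)=b+o(1)$. On this window, therefore,

$$d(t):=\frac1{T(t)}-b=\delta(t)+o(1),\qquad h(t,x):=\frac{p(t,x)}{2M^*(t_*)\mu(x)}\in[0,1].$$

In §§3, 5 and 6, $o(1)$ refers to $t_*\to\infty$ and is uniform in $t$, $x$ and the starting point. Positive constants $C,\alpha$ have the same uniformity and may change from line to line.

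For a local minimum $m$, let $B_m=B(m,\rho)$ and $h_m(t)=h(t,m)$. Since $b\rho^2\to\infty$, Laplace's method gives $\mu(B_m)\asymp e^{-bU(m)}$ and $\mu(B_m)\to\pi(m)$.

At a pass $z$, choose orthonormal coordinates $x-z=(\xi,\zeta)\in\mathbb R\times\mathbb R^{n-1}$ such that $\gamma_z^\pm$ leaves into $\pm\xi>0$ and

$$U=U(z)-\tfrac12\lambda\xi^2+\tfrac12\zeta\cdot P\zeta+O(|x-z|^3),\qquad\lambda>0,\ P>0.\tag{3.1}$$

With a constant $K$ fixed in §6, let

$$Q=\{|\xi|\le2\rho,\ |\zeta|\le K\rho\},\qquad Q_\pm=Q\cap\{\pm\xi\ge\rho\}.$$

**LEMMA 2.** *For $t\in I$:*

(i) *$h(t,x)=h_m(t)+o(1)$ on $B_m$.*

(ii) *$h(t,x)\le C\max_mh_m(t)+o(1)$ on $D$.*

(iii) *For $x\in Q_\pm$ there is a number $s_x$, independent of $t$, such that*

$$h(t,x)=h_{m_z^\pm}(t)\exp\{-(k_{\gamma_z^\pm}*\delta)(t-s_x)\}+o(1).$$

**LEMMA 3.** *For each pass $z$ there are $q_\pm\in C_c^\infty(D)$, probabilities $\nu_\pm$ on $Q_\pm$, and a number $\kappa_z\asymp e^{-bU(z)}$, all independent of $t\in I$, such that*

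$$\int q_\pm h\,d\mu=\sum_{m\in\Omega_z^\pm}\mu(B_m)\,(h_m(t)+o(1)),\tag{3.2}$$

*and, except at the break points of $\sigma$,*

$$\frac d{dt}\int q_\pm h\,d\mu=\pm\kappa_z\,[\nu_-(h)-\nu_+(h)+o(1)].\tag{3.3}$$

Granting the lemmas, put $g_m=h_m/w(m)$. List the passes by increasing height as $z_1,\dots,z_J$, and divide $I$ into equal parts at $u_0<\dots<u_J=t_*$. If $J=0$, the following claim is not needed.

**CLAIM.** *For $z=z_j$, we have $g_{m_z^+}-g_{m_z^-}=o(1)$ on $[u_j,t_*]$.*

*Proof.* Use induction on $j$, and work on $[u_{j-1},t_*]$. By (T) and the earlier cases, the $g_m$ with $m\in\Omega_z^+$ agree up to $o(1)$. The same is true in $\Omega_z^-$. Define

$$W_\pm=\sum_{m\in\Omega_z^\pm}w(m)\mu(B_m),\qquad G_\pm(t)=\frac1{W_\pm}\int q_\pm h\,d\mu .$$

By (3.2), $G_\pm$ is bounded and $g_m=G_\pm+o(1)$ for $m\in\Omega_z^\pm$. Lemma 2(iii) and (3.3) give

$$G_\pm'=\pm\frac{\kappa_z}{W_\pm}\,[r_-G_--r_+G_++o(1)],$$

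where

$$r_\pm(t)=w(m_z^\pm)\int\exp\{-(k_{\gamma_z^\pm}*\delta)(t-s_x)\}\,\nu_\pm(dx).$$

Let $A>0$ be the common value in the first equation of (2.2). Both $r_\pm$ are bounded. By the uniformity in (2.1), both have average $A+o(1)$ over every interval of length $b$.

Let $\Lambda=\kappa_z/W_++\kappa_z/W_-\asymp e^{-be_z}$. Then $\Lambda b\to0$, so $G_\pm$ vary by $o(1)$ over an interval of length $b$. Integrating the equation for $Y=G_+-G_-$ gives

$$Y(t+b)=(1-A\Lambda b)\,Y(t)+o(\Lambda b).$$

By iteration, for $t\ge u_j$,

$$|Y(t)|\le C\exp\{-A\Lambda(L/(2J)-b)\}+o(1).$$

Since $\Lambda L\ge\alpha t_*^{-c_1/c}L\to\infty$, the claim follows. ∎

At time $t_*$, all the $g_m$ thus agree up to $o(1)$. By Lemma 2(i) and the normalization of $w$, their common value is $\int h\,d\mu+o(1)$. In terms of $p$, and using Lemma 2(ii), we obtain

$$\frac{p(t_*,\cdot)}{\mu}=w(m)\int_Dp(t_*,x)\,dx+o(1)M^*(t_*)\quad\text{on }B_m,\tag{3.4}$$

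$$M(t_*)\le C+o(1)M^*(t_*).$$

The last inequality holds for all large $t_*$, so $M^*$ is bounded. The error in (3.4) is therefore $o(1)$, and $p$ has mass $o(1)$ outside the balls $B_m$, $m\in\mathcal G$. Now $\int p\ge1-\eta$ and $\eta$ is arbitrary. Hence, in total variation,

$$\Big\|\operatorname{Law}Z(t)-\sum_{m\in\mathcal G}\pi^\delta(m)\,\mu_{t,m}\Big\|\to0,\tag{3.5}$$

where $\mu_{t,m}$ is the probability proportional to $e^{-b(t)U}$ on $B(m,b(t)^{-2/5})$. This proves Theorem 1. ∎

## 4. Proof of Lemma 1

Since $T\le\frac14$ and $\Delta U\le|\nabla U|^2+C$, for $0<\theta\le1/(4T)$ we have

$$\mathcal L_te^{\theta U}=\theta e^{\theta U}\big(T\Delta U-(1-\theta T)|\nabla U|^2\big)\le\theta e^{\theta U}\big(C-\tfrac12|\nabla U|^2\big).\tag{4.1}$$

With $\theta=1$, the right side is at most $C'-e^U$. As in [4, Lemma 4.1], there is no explosion and $Ee^{U(Z(t))}\le C'+e^{U(Z(0))}$. Choose $H_0$ above all critical values so that $P\{U(Z(t))>H_0\}\le\eta/2$ for all $t$, and so that the right side of (4.1) is negative on $\{U>H_0\}$.

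Choose $\alpha>0$ with $\theta(t):=\alpha\log t\le1/(4T(t))$ for $t\ge2$. Put $H_1=H_0+2/\alpha$ and $f=\exp\{\theta(t)(U-H_1)\}$. On $D$ we have $\partial_tf\le0$, so

$$(\partial_t+\mathcal L_t)f\le Ct^{-2}\log t.$$

Also $f=1$ on $\partial D$. By optional stopping, a path with $U(Z(t_0))\le H_0$ later leaves $D$ with probability at most $t_0^{-2}+C\int_{t_0}^\infty t^{-2}\log t\,dt$. This is below $\eta/2$ for large $t_0$. ∎

## 5. Proof of Lemma 2

We have $T\nabla(h\mu)+h\mu\nabla U=T\mu(\nabla h+d(t)h\nabla U)$. The forward equation therefore becomes

$$\partial_th=T\Delta h-(1-2Td)\nabla U\cdot\nabla h+Td\,(\Delta U-b|\nabla U|^2)h .$$

On $D$, the coefficient of $h$ is $-d|\nabla U|^2+O(1/b)$.

Put $S=b^{3/4}$ and fix $t\in[t_*-L+S,t_*]$. Let $X$ solve

$$dX_s=-\big(1-2(Td)(t-s)\big)\nabla U(X_s)\,ds+\sqrt{2T(t-s)}\,dW_s,\qquad X_0=x.$$

Denote its generator by $\mathcal A$ and its exit time from $D$ by $\tau$. Its drift is $-(1+O(1/b))\nabla U$. The Feynman–Kac formula gives

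$$h(t,x)=E_x\Big[\exp\Big\{-\int_0^Sd(t-s)|\nabla U(X_s)|^2ds+O(S/b)\Big\}\,h(t-S,X_S);\ \tau>S\Big].\tag{5.1}$$

*Step 1: the weight.* Let $\mathcal E=\int_0^{S\wedge\tau}|\nabla U(X_s)|^2ds$. For fixed $\theta>0$ and large $b$,

$$(\mathcal A+\theta|\nabla U|^2)e^{2\theta U}\le(C_\theta/b)\,e^{2\theta U}\quad\text{on }D.$$

Hence $E_xe^{\theta\mathcal E}$ is bounded, and the exponential weights in (5.1) are uniformly integrable. In Itô's formula for $U(X)$, the martingale has variance $O(S/b)$ and the Laplacian term is $O(S/b)$. Thus

$$\mathcal E=U(x)-U(X_{S\wedge\tau})+o(1)\quad\text{in probability}.\tag{5.2}$$

*Step 2: near a minimum.* Fix a small $r_0$ such that $U$ is uniformly convex on each ball $B(m,2r_0)$. On this ball $f=|x-m|^2$ satisfies $\mathcal Af\le-\alpha f+C/b$, and the martingale part of $f(X)$ has variance $O(S/b)$.

Suppose $X$ is in $\bar B(m,r_0)$ at a stopping time not exceeding $S/2$. By Doob's inequality, it stays in $B(m,2r_0)$ until time $S$ with probability $1-o(1)$. The expectation of $f(X_S)$ on that event is $O(1/b)=o(\rho^2)$. Hence $X_S\in B_m$ with probability $1-o(1)$.

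For $x\in B_m$, (5.2) now gives $\mathcal E\to0$, so

$$h(t,x)=E_x[h(t-S,X_S);\ \tau>S]+o(1).\tag{5.3}$$

Couple the processes started at $x$ and $m$ by reflection [10]. While both are in $B(m,2r_0)$, their distance has nonpositive drift and quadratic variation $8T\,ds$. They fail to meet by time $S$ with probability at most $C\rho\sqrt{b/S}+o(1)=o(1)$. This proves (i) for all $t\ge t_*-L+S$.

For $t\in I$, we may use (i) at time $t-S$ in (5.3). This gives

$$h(t-S,y)=h_m(t)+o(1),\qquad y\in B_m.\tag{5.4}$$

*Step 3: the other critical points.* Let $z$ be a critical point that is not a minimum. Its local stable manifold is a smooth graph over the positive eigenspace of $\nabla^2U(z)$. Let $u(x)$ be the coordinate of $x-z$ in the negative eigenspace minus this graph function.

The vector $-Du\,\nabla U$ vanishes on $\{u=0\}$. It therefore equals $N(x)u$, with $N$ continuous and $N(z)$ positive definite. Put $v_z=(b^{-1}+|u|^2)^{1/2}$. With the Hilbert–Schmidt norm,

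$$\Delta v_z=\frac{|Du|^2+u\cdot\Delta u}{v_z}-\frac{|Du^{\mathsf T}u|^2}{v_z^3}\ge\frac{|Du|^2}{b\,v_z^3}-C.$$

On a fixed neighborhood of $z$ it follows that

$$\mathcal Av_z\ge\alpha\Big(\frac{|u|^2}{v_z}+\frac1{b^2v_z^3}\Big)-\frac Cb\ge\alpha'b^{-1/2}.$$

For the last inequality, use the first term when $|u|^2\ge1/b$ and the second otherwise.

Take fixed cutoffs $\chi_z$, equal to $1$ near $z$, with small disjoint supports. Since $|\nabla v_z|\le C$ and $|\Delta v_z|\le C\sqrt b$, we have $|\mathcal A(\chi_zv_z)|\le C$. Also $\mathcal AU\le-\frac12|\nabla U|^2+C/b$. For a large fixed $C_0$, the bounded function $\Phi=C_0U-\sum\chi_zv_z$ therefore satisfies

$$\mathcal A\Phi\le-\alpha b^{-1/2}\quad\text{on }D\setminus\bigcup_m\bar B(m,r_0).$$

The exit time from this set, truncated at $S$, has mean $O(\sqrt b)=o(S)$. By Step 2,

$$P_x\{\tau>S,\ X_S\notin\textstyle\bigcup_m B_m\}=o(1).$$

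Together with (5.1), (5.4) and Step 1, this proves (ii).

*Step 4: descent from a pass.* By symmetry, take $x\in Q_+$. Write $\gamma=\gamma_z^+$ and $m=m_z^+$, and let $\phi_s$ be the flow of $-\nabla U$. By (3.1), there is a small fixed $r_1$ such that the following hold within $B(z,2r_1)$:

- $\nabla^2U\ge-1.1\lambda$;
- the cone $\{|\zeta|\le K\xi\}$ is forward invariant;
- $\dot\xi\ge0.9\lambda\xi$ in that cone.

Let $s_x$ be the exit time of $\phi_s(x)$ from $B(z,r_1)$. Then $s_x\to\infty$ and $\rho e^{0.9\lambda s_x}\le r_1$. In particular $s_x=O(\log b)$.

Apply Itô's formula and Gronwall's inequality to $|X_s-\phi_s(x)|^2$, stopped when it reaches $r_1^2$. For $s\le s_x$ its expectation is at most

$$Cb^{-1}e^{2.2\lambda s_x}\le Cb^{-1}\rho^{-22/9}=Cb^{-1/45}.\tag{5.5}$$

Parametrize $\gamma$ so that it first leaves $B(z,r_1)$ at time $0$. Any limit point of $\phi_{s_x}(x)$ lies on the sphere and has its whole backward orbit in the cone and the closed ball. That orbit tends to $z$, so for small $r_1$ the point is $\gamma(0)$.

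By (5.5) and continuous dependence on bounded time intervals, $X_{s_x+s}\to\gamma(s)$ in probability for every fixed $s\in\mathbb R$. For large $s$, $\gamma(s)\in B(m,r_0/2)$. By Step 2, with probability $1-o(1)$ we have $\tau>S$ and $X_S\in B_m$.

Now (5.2) gives $\mathcal E\to U(z)-U(m)=\int k_\gamma$. Consider the nonnegative functions $s\mapsto|\nabla U(X_{s_x+s})|^2$, extended by zero when $s_x+s\notin[0,S\wedge\tau]$. In probability, they converge to $k_\gamma$ in $L^1$ on bounded intervals, and their integrals converge to $\int k_\gamma$. They therefore converge in $L^1(\mathbb R)$. Consequently

$$\int_0^Sd(t-s)|\nabla U(X_s)|^2ds=(k_\gamma*\delta)(t-s_x)+o(1)\quad\text{in probability}.$$

Statement (iii) follows from (5.1), (5.4) and uniform integrability. ∎

## 6. Proof of Lemma 3

We use the Gaussian approximation to the equilibrium potential from [3], cut off at scale $\rho$. We construct $q_+$; the construction of $q_-$ is symmetric and gives the same $\kappa_z$ and $\nu_\pm$. Write $H=U(z)$.

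Let $\chi$ be smooth and even, equal to $1$ on $[0,1]$, decreasing on $[1,2]$, and zero beyond. Set

$$F(\xi)=\frac1N\int_{-\infty}^\xi e^{-b\lambda u^2/2}\chi(u/\rho)\,du,$$

where $N\asymp b^{-1/2}$ makes $F(+\infty)=1$.

By (3.1) and the Morse lemma, there is a small fixed $r$ with two properties. First,

$$U-H\ge\alpha_0|\zeta|^2-\lambda\xi^2\quad\text{on }\bar B(z,2r)\tag{6.1}$$

for some $\alpha_0>0$. Second, the points of this ball with $U\le H$ and $\pm\xi>0$ lie in $\overline{\Omega_z^\pm}$. Fix $K$ with $\alpha_0K^2\ge1+4\lambda$.

All other points on the level $H$ are regular, so closures of distinct components of $\{U<H\}$ can meet only at $z$. Thus $\{U\le H\}\setminus B(z,r)$ is the disjoint union of two compact sets: $\overline{\Omega_z^+}\setminus B(z,r)$ and the remainder. Fix a smooth $\iota$ with values in $[0,1]$, equal to $1$ near the first set and to $0$ near the second.

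Let $O=\{U<H+3\rho^2\}$. By compactness, for large $b$ the function $\iota$ is locally constant on $O\setminus B(z,r)$, and

$$\iota=1_{\{\xi>0\}}=F(\xi)\quad\text{on }O\cap\{r\le|x-z|\le2r\}.$$

We may therefore define a smooth $\tilde q$ on $O$ as $F(\xi)$ inside $B(z,2r)$ and $\iota$ outside $B(z,r)$. Put

$$q_+=\tilde q\cdot\psi\big((U-H)/\rho^2\big),$$

where $\psi$ is a smooth cutoff equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

By (6.1), $q_+=1_{\Omega_z^+}$ on $\{U<H-4\lambda\rho^2\}$. The complement of this set has $\mu$-measure at most $e^{-bH+o(b)}$. Laplace's method on $\Omega_z^+$ and Lemma 2(i) give (3.2).

For (3.3), start from

$$\frac d{dt}\int q_+h\,d\mu=\int h\,\mathcal L_tq_+\,d\mu .$$

On $\{U\ge H+\rho^2\}$, both $\mathcal L_tq_+$ and $\mathcal L_tF$ are bounded by a power of $b$, and this set has $\mu$-measure at most $Cb^{n/2}e^{-bH-b^{1/5}}$. On $\{U<H+\rho^2\}$ we have $\mathcal L_tq_+=1_Q\mathcal L_tF$, by (6.1) and the choice of $K$. Hence

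$$\int h\,\mathcal L_tq_+\,d\mu=\int_Qh\,\mathcal L_tF\,d\mu+o(e^{-bH}).\tag{6.2}$$

On $Q$ we have $Tb\lambda\xi+\partial_\xi U=O(\rho^2)$, and $b\rho^3\to0$. It follows that

$$\mathcal L_tF=TF''-\partial_\xi U\,F'=\frac{e^{-b\lambda\xi^2/2}}{bN\rho}\,[\chi'(\xi/\rho)+o(1)].$$

With $\mathcal Z=\int_De^{-bU}\asymp b^{-n/2}$, we also have on $Q$

$$\mu=\mathcal Z^{-1}e^{-bH}e^{b\lambda\xi^2/2}e^{-b\zeta\cdot P\zeta/2}(1+o(1)).$$

The two Gaussian factors in $\xi$ cancel. Let $\nu_\pm$ have density proportional to $|\chi'(\xi/\rho)|e^{-b\zeta\cdot P\zeta/2}$ on $Q_\pm$, and put

$$\kappa_z=\frac{e^{-bH}}{\mathcal ZbN}\int_{|\zeta|\le K\rho}e^{-b\zeta\cdot P\zeta/2}d\zeta\asymp e^{-bH}.$$

The integral is read as $1$ when $n=1$. Since $\chi'$ has integral $1$ on $[-2,-1]$ and $-1$ on $[1,2]$, (6.2) equals $\kappa_z[\nu_-(h)-\nu_+(h)+o(1)]$. ∎

## 7. Proof of Theorems 2 and 3

*Proof of Theorem 2(i).* The inequalities in (H3) are strict and $|\hat k_\gamma|$ is even and continuous. We may therefore take the $\omega_\gamma$ positive and rationally independent. There is $\vartheta<1$ such that

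$$\sum_{\gamma'\ne\gamma}|\hat k_{\gamma'}(\omega_\gamma)|\le\vartheta|\hat k_\gamma(\omega_\gamma)|\quad\text{for all }\gamma.$$

For $\delta(t)=\sum_\gamma A_\gamma\cos\omega_\gamma t$, Weyl's equidistribution theorem gives

$$R_\delta(\gamma')=\prod_\gamma I_0\big(A_\gamma|\hat k_{\gamma'}(\omega_\gamma)|\big),\qquad I_0(x)=\frac1{2\pi}\int_0^{2\pi}e^{x\cos u}du.\tag{7.1}$$

For $x\ge0$ we have $0\le\log I_0(x)\le x$, and $\log I_0(x)\sim x$ as $x\to\infty$.

For a vector $y\in\mathbb R^J$ indexed by the passes, choose

$$A_\gamma=\max(\pm y_z,0)/|\hat k_\gamma(\omega_\gamma)|\qquad\text{when }\gamma=\gamma_z^\pm .$$

Define the continuous map $\Psi$ by $\Psi_z(y)=\log R_\delta(\gamma_z^+)-\log R_\delta(\gamma_z^-)$. The factors with $\gamma=\gamma'$ in (7.1) contribute $\operatorname{sgn}(y_z)\log I_0(|y_z|)$ to $\Psi_z$. The other factors contribute at most $\vartheta|y|_1$ in total $\ell^1$ norm. Thus

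$$|\Psi(y)-y|_1\le(\vartheta+o(1))|y|_1\qquad\text{as }|y|_1\to\infty.$$

For any $v\in\mathbb R^J$, the map $y\mapsto v+y-\Psi(y)$ therefore sends a large $\ell^1$ ball into itself. By Brouwer's theorem, $\Psi$ is onto.

Given a positive law $\nu$ on $\mathcal G$, let $w=\nu/\pi$ on $\mathcal G$ and $w=1$ at the other minima. Choose $y$ with $\Psi_z(y)=\log w(m_z^-)-\log w(m_z^+)$ for all $z$. Then (2.2) holds, so $\pi^\delta=\nu$. ∎

*Proof of Theorem 2(ii).* Choose positive laws $\nu_j\to\nu$ and corresponding $\delta_j$ from (i). Put $\Pi_j(t)=\sum_m\nu_j(m)\mu_{t,m}$. Let $Z_j$ start at $0$ and have inverse temperature $b(t)+\delta_j(t)$ for large $t$. Our schedule will use this inverse temperature on $[t_j,t_{j+1})$.

Suppose $t_1,\dots,t_j$ are chosen, and provisionally use $\delta_j$ forever after $t_j$. By (3.5), we can choose $t_{j+1}>t_j+1$ so that the following hold for $t\ge t_{j+1}$:

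- from any starting point with $|x|\le j$, the provisional law is within $1/j$ of $\Pi_j(t)$;
- $Z_{j+1}$ has inverse temperature $b+\delta_{j+1}$, and its law is within $1/j$ of $\Pi_{j+1}(t)$;
- $\sup|\delta_{j+1}|\le\log\log t$.

Markov kernels contract total variation. On $[t_{j+1},t_{j+2}]$, the law of $Z$ started at such an $x$ is therefore within $3/j+\|\nu_j-\nu_{j+1}\|$ of $\Pi_{j+1}(t)$. This gives convergence to $\nu$, and the third condition gives $\sigma^2(t)\log t\to c$. ∎

*Proof of Theorem 2(iii).* Under $C^2$-small perturbations, critical points and critical values vary continuously. So do the branches, locally uniformly in time, and they still end at the corresponding minima. By (T), a point of index one is a pass exactly when its two minima are not joined by edges of lower passes, so the tree is unchanged. The profiles converge pointwise and their integrals converge, so they converge in $L^1$. Hence (H3) persists.

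For density, take $r\ge2$ and fix a branch $\gamma$ of a pass. Choose a small closed ball about $\gamma(0)$ that contains no critical point and meets no other branch of any point of index one. Let $\chi$ be a cutoff supported in it and equal to $1$ near $\gamma(0)$. Consider

$$\tilde U=U+\chi\cdot g(U),$$

where $g$ is small in $C^r$. Take the support of $g$ in so short an interval about $U(\gamma(0))$ that $\chi=1$ near the corresponding arc of $\gamma$.

The critical points, their values and Hessians, and all other branches are unchanged. Along $\gamma$ we have $\nabla\tilde U=(1+f)\nabla U$, where $f(s)=g'(U(\gamma(s)))$. So $\gamma$ is only reparametrized, and the tree and $c_1$ are unchanged. The new time $t(s)$ and the new profile $\tilde k$ satisfy

$$t'(s)=\frac1{1+f(s)},\qquad\tilde k(t(s))=(1+f(s))^2k_\gamma(s).\tag{7.2}$$

First take $g$ of class $C^r$ but not $C^\infty$. Then $\tilde k$ is not $C^\infty$. Otherwise $t$ would solve the smooth equation $t'=(k_\gamma(s)/\tilde k(t))^{1/2}$, which would make $f$, and hence $g$, smooth.

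The Fourier transform of $\tilde k$ therefore does not decrease faster than every power. The transforms of the other profiles do. So the inequality in (H3) for $\gamma$ holds at some frequency. By (7.2), it survives a sufficiently fine mollification of $g$.

Treat the finitely many branches in turn, making each perturbation small enough to preserve the inequalities already obtained. ∎

*Proof of Theorem 3.* Write $R_\pm$ for the two factors (2.1), so that $w(m^+)/w(m^-)=R_-/R_+$. If $k_-=k_+*\varrho$, Jensen's inequality gives

$$e^{-k_-*\delta}\le\varrho*e^{-k_+*\delta}.$$

Taking means yields $R_-\le R_+$, which is (i).

The set of all $k_+*\varrho$ is convex. It is closed in $L^1$, because convergence of $k_+*\varrho_j$ forces $(\varrho_j)$ to be tight. If $k_-$ lies outside it, the Hahn–Banach theorem, used as in the comparison of experiments [2], gives $\varphi\in L^\infty$ with

$$(k_-*\varphi)(0)>\sup_t\,(k_+*\varphi)(t).\tag{7.3}$$

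Since $\int k_+=\int k_-$, we may add a constant and assume $\varphi\ge0$. Truncate $\varphi$ to a long interval and mollify it. This does not increase the right side of (7.3), and it changes the left side as little as we wish. Now $k_+*\varphi$ decays exponentially, so (7.3) also survives periodization with a long period.

Take $\delta=-A\varphi$. Then $R_-/R_+$ is continuous in $A$, equals $1$ at $A=0$, and tends to infinity with $A$ by (7.3). This proves (ii).

Finally, suppose $\pi^\delta=\pi$ for all $\delta$. By (ii) and its mirror image, $k_-=k_+*\varrho$ and $k_+=k_-*\varrho'$. Then $|\hat\varrho|=1$ near zero, so $\varrho$ is a point mass. The converse is immediate from (2.1). ∎

## 8. Proof of Theorem 4

Let $t$ be large and $b=b(t)$. We use the window $[t-L,t]$ with $L=e^{\alpha'b}$, where $\alpha'<c/2$ is chosen below. Then $L=o(t)$, and on the window $T(s)=(a(s)+o(1))/b$ with $1\le a\le\kappa$.

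We need the usual action lower bound [6]. Let $\phi$ be a Lipschitz path of bounded duration that starts at the current position of $Z$. Then $Z$ stays in a fixed tube about $\phi$ with probability at least

$$\exp\Big\{-b\int\frac{|\dot\phi+U'(\phi)|^2}{4a}\,ds-o(b)\Big\}.\tag{8.1}$$

This is uniform in $a$ and over paths of bounded size and speed. To see it, shift the Brownian motion so as to add the drift $\dot\phi+U'(\phi)$. The tube then has probability tending to $1$. The logarithm of the likelihood ratio is Gaussian, with mean $\int|\dot\phi+U'(\phi)|^2/(4T)$ and variance $O(b)$.

Call the integral in (8.1) the cost. Descending along the flow and waiting at critical points are free. Climbing along the reversed flow costs $\int dU/a$. Short connections near critical points cost arbitrarily little.

Let $D$ be as in Lemma 1. Suppose a target neighborhood can be reached from every point of $D$, starting at any time, within a bounded time and at cost at most $\alpha<\alpha'$. By the Markov property, the probability of remaining in $D$ and missing the target throughout the first half of the window tends to zero. By Lemma 1, it then suffices to follow the process after it reaches the target.

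*Proof of (i).* Choose

$$1-\ell<\alpha<\alpha'<\theta<\min(1/\kappa,c/2),$$

and $0<\eta<\frac12$ with $\theta(1-\eta)>\alpha'$. Let $V$ be the component of $\{U<1-\eta\}$ containing $m_0$. Since $a\ge1$, the target $V\cap\{U<\eta\}$ can be reached at cost at most $\alpha$.

On $V$, the function $(U')^2$ is at least a positive multiple of $U$. Also $1-\theta bT$ is bounded below by a positive constant. The identity in (4.1) therefore gives $\mathcal L_sf\le C-f$ on $V$ for $f=e^{\theta bU}$.

After reaching the target, $Z$ leaves $V$ before time $t$ with probability at most

$$(e^{\theta b\eta}+CL)\,e^{-\theta b(1-\eta)}\to0.$$

The expectation of $f(Z(t))$ on the event of no exit is at most $C+o(1)$. Hence $Z(t)\to m_0$ in probability. ∎

*Proof of (ii).* Choose $1/\kappa<\alpha<\alpha'<v<1-\ell$. Then $\alpha'<c/2$ for every $c>c_1$. Fix $U$ on $(-\infty,1]$ with global minimum at $-1$, local maximum at $0$, $U'<0$ on $(0,1]$, and $U(1)>\ell+v$.

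When $a\equiv\kappa$, there is a path in $[-1,\frac12]$ from $-1$ to $\frac12$, of some duration $P_0$, with cost below $\alpha$. Let $a=\kappa$ on an interval of length $P_0$ in each period, and $a=1$ elsewhere. Take the period so long that the mean $\bar a$ satisfies $v/\bar a>\alpha'$.

For a small $\varepsilon>0$, put $y=\sqrt{2v/\varepsilon}$ and $m_1=y+2$. Extend $U$ smoothly, with $U'<0$ on $[1,2]$ and

$$U(x)=\ell+\tfrac12\varepsilon(x-m_1)^2\qquad(x\ge2).$$

The target $\{|x-m_1|<1\}$ can be reached at cost at most $\alpha$: from the left well, descend to $-1$, wait for a hot interval, climb, and descend.

Suppose the target is reached at a time $s\le t-L/2$, and condition on the past. Until $|Z-m_1|$ reaches $y$,

$$Z(u)-m_1=e^{-\varepsilon(u-s)}(Z(s)-m_1)+G(u),$$

where $G$ is a centered Gaussian process with

$$\operatorname{Var}G(u)=\int_s^u2T(r)e^{-2\varepsilon(u-r)}dr\le\frac{a_\varepsilon+o(1)}{\varepsilon b}.$$

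Here $a_\varepsilon=\sup_u2\varepsilon\int_0^\infty a(u-r)e^{-2\varepsilon r}dr$, which tends to $\bar a$ as $\varepsilon\to0$. Fix $\varepsilon$, independently of $c$, so small that $y>2$ and

$$\frac{\varepsilon(y-2)^2}{2a_\varepsilon}>\alpha''>\alpha'$$

for some $\alpha''$. This is possible because the left side tends to $v/\bar a$.

On a unit time interval, $E\sup G=O(b^{-1/2})$. By the Borell–TIS inequality, $|G|$ reaches $y-1$ on such an interval with probability at most $2e^{-\alpha''b}$ for large $b$. There are at most $L+1$ intervals, so with probability tending to $1$ the formula for $Z$ holds up to time $t$. At $u=t$ both of its terms tend to zero in probability. ∎

## 9. Appendix

(1) Conditions (H1) and (H2) imply (A1)–(A3) of [4]. Following the gradient flow and using $|\nabla U|\to\infty$ gives $U(x)\ge|x|-C$, so the Gibbs densities are integrable. Laplace's method gives their limit.

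(2) We have $c_1\le c_0$. For a pass $z$, let $x$ minimize $U$ on the shallower of $\Omega_z^\pm$, and let $y$ be a global minimum outside that component. Every path from $x$ to $y$ reaches the level $U(z)$. Its action $\frac12\int|\dot\phi+\nabla U(\phi)|^2$ is therefore at least $2e_z$. The definition of $c_0$ in [4] then gives $c_0\ge\frac32c_1$.

(3) In one dimension, the flatter of two global minima in Theorem 3 can always be favored. Indeed $k_\pm(s)\asymp\exp\{-2U''(m^\pm)s\}$ as $s\to\infty$. If $k_-=k_+*\varrho$, then $k_-(s)\ge\text{const}\cdot k_+(s)$ for large $s$, which forces $U''(m^-)\le U''(m^+)$. So case (ii) applies whenever $U''(m^+)<U''(m^-)$.

(4) For example, take $U(x)=(x^2-1)^2(x^2+x+1)$. Then

$$U'(x)=(x^2-1)(6x^3+5x^2+2x-1),$$

and the cubic has positive derivative and its only root in $(0,1)$. Since $U''(-1)=8$ and $U''(1)=24$, the schedule of [4] gives the point $-1$ the limiting mass $\sqrt3/(1+\sqrt3)\approx0.634$. For every $c>c_1$, each larger mass below $1$ is obtained by adding a suitable smooth periodic function to the inverse temperature.
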